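# On the Average Complexity of Non-Convex Quadratic Programs with a Fixed Number of Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of an arbitrary quadratic function of $n$ variables subject to $m$ quadratic inequalities. One inequality describes a ball, and the others need not be convex. General algorithms for this problem take $n^{O(m)}$ operations. We show that $m$ disappears from the exponent when the right-hand sides, including that of the ball, are random.

Let the quadratic functions be fixed and normalized, and let the right-hand sides have a bounded joint density on a fixed box. Then, with any prescribed probability less than one, a feasible point within $\epsilon$ of the global minimum is found whenever the problem is feasible. The method uses $O(\log(1/\epsilon))$ computations of the $m+1$ smallest eigenpairs of a matrix of order $n+2$, and one auxiliary problem in $O(1)$ variables. The constants depend only on $m$, the density bound and the probability.

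We also prove that a quadratic form on the sphere, under $m$ normalized quadratic constraints, has on average over the right-hand sides a number of local minimum values that is bounded in terms of $m$ alone.

**Keywords:** Quadratic Functions, Global Optimization, Trust Region Problems, Smoothed Analysis, Eigenvalue Methods, Macbeath Regions.

**AMS subject classification:** 90C20, 90C26, 90C60.

## 1 Introduction

Deciding whether a quadratic function is nonnegative on a given domain is a basic task in optimization. On the whole space it is an eigenvalue problem. On a ball it is hardly more, since the trust region subproblem reduces to a short sequence of eigenvalue problems [16]. Sturm and Zhang [20] described the cone of nonnegative quadratic functions by linear matrix inequalities for several further domains. They left open the complexity of the next case, two general ellipsoids. From that case on, Lagrangian duality can have a gap, and it is natural to ask how much of the simplicity of the trust region subproblem survives.

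In this paper we show that it survives on average, for every fixed number of constraints. Consider

$$
(P)\qquad \min\{q_0(x)\mid q_j(x)\le b_j,\ j=1,\dots,m\},
$$

where $q_1(x)=\|x\|^2$ and the other $q_j$ are arbitrary normalized quadratic functions. Only $b$ is random. It is drawn after the functions are fixed, with density at most $\phi$ on $[\frac12,1]\times[-1,1]^{m-1}$. For fixed $m$, $\phi$ and failure probability, we reduce $(P)$ to $O(\log(1/\epsilon))$ partial eigenvalue computations and one problem whose size is independent of $n$ and $\epsilon$. The point returned is exactly feasible and globally $\epsilon$-optimal. With a Krylov method, the number of matrix-vector products is $\epsilon^{-1/2}\log n$ up to powers of $\log(1/\epsilon)$. No relaxation is assumed to be exact, and no eigenvalue gap is required.

Polynomial solvability for fixed $m$ goes back to Barvinok [4], Grigoriev and Pasechnik [11] and Bienstock [6]. The last paper answered the complexity question of [20]. In these bounds the exponent of $n$ grows with $m$. For two ellipsoids there is an $O(n^6)$ eigenvalue method [18], and stronger relaxations continue to be developed [8]. Costs comparable to one eigenvalue computation are known for a single constraint [9, 12, 21]. We are not aware of an earlier average-case bound of this kind for general $m$. Our model is a form of smoothed analysis [5, 19] in which only $m$ numbers are perturbed.

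The proof draws on two sets of known ideas.

- The Hessian of the Lagrangian at a regular minimizer has few negative eigenvalues; see Yuan [22] for two ellipsoids. Agrachev's theory [1] relates the solvability of quadratic systems to the spectral subspaces of their linear combinations. We combine this viewpoint with the fixed point argument behind Fan's minimax inequality [10]. Subspaces built from sampled eigenvectors are also used in eigenvalue optimization [13].
- Macbeath regions [14] adapt to the shape of a convex body. Hierarchies of such regions were introduced for approximate membership queries in [3], and their relation to the polar body is studied in [2]. We use them to locate the critical points of a difference of convex functions.

Section 2 introduces a homogeneous model problem and its critical multipliers. Section 3 proves that eigenvectors are needed only at nearly critical multipliers. Section 4 develops the convex geometry used to count these multipliers. Section 5 contains the procedures and the main results, and Section 6 discusses their limits.

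**Notation.** For symmetric matrices, $X\bullet Y=\operatorname{tr}XY$, the spectral norm is $\|X\|$, and the eigenvalues are $\mu_1(X)\le\mu_2(X)\le\cdots$. We put $s_k(X)=\sum_{i\le k}\mu_i(X)$. All projections are orthogonal. As in [20], $\mathrm M(q(\cdot))$ is the symmetric matrix with $q(x)=[1,x^{\mathrm T}]\,\mathrm M(q(\cdot))\,[1,x^{\mathrm T}]^{\mathrm T}$, and $\mathcal{FC}_+(D)$ is the cone of such matrices for which $q\ge0$ on $D$. The polar of a set $U$ is $U^\circ$. The symbol $C_m$ denotes a constant of size $(m+1)^{O(m)}$, not always the same one.

## 2 Preliminaries

Let $1\le m<n$ and $K=m+1$. Fix symmetric $n\times n$ matrices $A_0,\dots,A_m$ of norm at most 1, and write

$$
A(\lambda)=A_0+\sum_{j=1}^m\lambda_jA_j,\qquad a(X)=(A_j\bullet X)_{j=1}^m,\qquad a(x)=a(xx^{\mathrm T}).
$$

Fix also $\Lambda\ge1$ and a box $B=\prod_j[l_j,u_j]$ with $-\Lambda\le l_j\le0\le u_j\le\Lambda$. For $c\in[-1,1]^m$ our model problem is

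$$
(SP)\qquad v(c)=\min_{\|x\|=1}F_c(x),\qquad F_c(x)=x^{\mathrm T}A_0x+\max_{\lambda\in B}\lambda^{\mathrm T}(a(x)-c).
$$

The interval $[0,\Lambda]$ penalizes violation of $a_j(x)\le c_j$, and $[-\Lambda,\Lambda]$ penalizes violation of $a_j(x)=c_j$.

By Ky Fan's theorem, $s_k(X)$ is the minimum of $P\bullet X$ over projections $P$ of rank $k$. The following functions on $\Re^m$ are therefore convex:

$$
g_k(\lambda)=-s_k(A(\lambda)),\qquad h(\lambda)=2\sum_{j=1}^m\operatorname{dist}(\lambda_j,[l_j,u_j]),\qquad S=h+\sum_{k=1}^Kg_k .
$$

Here $g_0=0$. The function $S$ is Lipschitz in the $\ell_1$ norm with constant $L=2+K(K+1)/2$. For $1\le k\le K$ we put

$$
\Psi_k(\lambda)=\mu_k(A(\lambda))-h(\lambda)=g_{k-1}(\lambda)-(g_k+h)(\lambda).
$$

For a convex function $G$ and $\alpha\ge0$, let

$$
\partial_\alpha G(\lambda)=\{p\mid G(\lambda+d)\ge G(\lambda)+p^{\mathrm T}d-\alpha\ \text{ for all }d\}.
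$$

If $P$ is a projection of rank $k$, then $g_k\ge-P\bullet A(\cdot)$. Hence

$$
P\bullet A(\lambda)\le s_k(A(\lambda))+\alpha\ \Longrightarrow\ -a(P)\in\partial_\alpha g_k(\lambda).\tag{1}
$$

We call $\lambda\in B$ an *$\alpha$-critical multiplier of index $k$* if

$$
c\in\partial_\alpha g_{k-1}(\lambda)-\partial_\alpha(g_k+h)(\lambda).\tag{2}
$$

Let $\Gamma_\alpha(c)$ be the set of $\alpha$-critical multipliers of index at most $K$. This set is compact and increases with $\alpha$.

The multipliers will be located through the following operation. An *eigenvalue computation at $\lambda$ with tolerance $\eta$* returns an orthonormal basis of a $K$-dimensional subspace whose projection $P$ satisfies

$$
P\bullet A(\lambda)\le s_K(A(\lambda))+\eta,
$$

together with the eigenvalues of the compression of $A(\lambda)$ to that subspace. By interlacing, these overestimate $\mu_1,\dots,\mu_K$ by nonnegative amounts with sum at most $\eta$. One computation thus gives each $\Psi_k(\lambda)$ within $\eta$, and $S(\lambda)$ within $K\eta$. Any dense eigensolver can be used. For large matrices we have the following bound.

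**Lemma 1** *Let $\|A(\lambda)\|\le\rho$ and $0<\eta\le\rho$. For fixed $m$, an eigenvalue computation can be carried out with failure probability at most $\delta$ using $O(\sqrt{\rho/\eta}\,\log n\,\log(2/\delta))$ products with $A(\lambda)$.*

**Proof.** We may assume $n>K$. The matrix $Y=2\rho I-A(\lambda)$ has eigenvalues $\sigma_1\ge\dots\ge\sigma_n$ in $[\rho,3\rho]$. The block Krylov theorem of Musco and Musco [15, Theorem 1] states that $O(K\gamma^{-1/2}\log n)$ products give, with probability at least $0.99$, orthonormal $z_1,\dots,z_K$ with

$$
|\sigma_i^2-z_i^{\mathrm T}Y^2z_i|\le\gamma\sigma_{K+1}^2 .
$$

Let $P$ project onto their span, and let $w_i$ be its diagonal entries in an eigenbasis of $Y$. Since $\sum_iw_i=K$, every function $f$ satisfies

$$
\sum_{i\le K}f(\sigma_i)-P\bullet f(Y)=\sum_{i\le K}(1-w_i)\big(f(\sigma_i)-f(\sigma_K)\big)+\sum_{i>K}w_i\big(f(\sigma_K)-f(\sigma_i)\big).
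$$

Each term for $f(\sigma)=\sigma^2$ is at least $2\rho$ times the corresponding term for $f(\sigma)=\sigma$. The tolerance achieved is therefore at most $9K\gamma\rho/2$. Take $\gamma=\eta/(5K\rho)$, repeat $O(\log(2/\delta))$ times, and keep the $P$ with the smallest $P\bullet A(\lambda)$. **Q.E.D.**

## 3 Reduction to a Subspace

For a subspace $V\subseteq\Re^n$, let $\operatorname{err}(V,\lambda)$ be the minimum of $P\bullet A(\lambda)-s_K(A(\lambda))$ over projections $P$ of rank $K$ with range in $V$. It is continuous in $\lambda$, or identically $+\infty$ if $\dim V<K$.

When eigenvalues cluster, a subspace with small error can be orthogonal to a given minimizer of $(SP)$. The next result shows that it nevertheless contains a nearly optimal point.

**Proposition 1** *Let $\eta>0$. If $\operatorname{err}(V,\lambda)<\eta$ for all $\lambda\in\Gamma_{3\eta}(c)$, then $V$ contains a unit vector $x$ with $F_c(x)\le v(c)+\eta$.*

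**Proof.** Write $v=v(c)$ and $Z(\lambda)=A(\lambda)-(c^{\mathrm T}\lambda)I$. Then $F_c(x)=\max_{\lambda\in B}x^{\mathrm T}Z(\lambda)x$ for unit vectors $x$.

Choose a Lipschitz function $\chi:B\to[0,1]$ that equals 1 on $\Gamma_{3\eta}(c)$ and vanishes where $\operatorname{err}(V,\cdot)\ge\eta$. This is possible because these two sets are compact and disjoint. Fix $0<\zeta\le\eta$, let $P_V$ project onto $V$, and put

$$
H(\lambda)=Z(\lambda)+\zeta^{-1}\chi(\lambda)(I-P_V).
$$

We have $H\succeq Z$ and $s_K(H)\le s_K(Z)+\eta$ throughout $B$. Since $\mu_i(H)\ge\mu_i(Z)$ for all $i$,

$$
s_k(H)\le s_k(Z)+\eta\qquad(0\le k\le K).\tag{3}
$$

Define

$$
\tau(\lambda)=\min\{v+\eta,\ \mu_K(H(\lambda))\}+\zeta,
$$

and let $X(\lambda)$ be the positive part of $\tau(\lambda)I-H(\lambda)$. It is Lipschitz in $\lambda$. Its rank $r=r(\lambda)$ is the number of eigenvalues of $H(\lambda)$ below $\tau(\lambda)$.

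*We first find a vector $y$ with $X(\lambda)y\ne0$ for all $\lambda\in B$.* Let $y$ be any unit vector with $F_c(y)<v+\zeta$, and consider a $\lambda$ with $r<K$. Then $\tau=v+\eta+\zeta$. If $Xy=0$, then $y$ is orthogonal to the first $r$ eigenvectors of $H$. Using the projection onto their span together with $y$, we get

$$
s_{r+1}(Z)\le s_r(H)+y^{\mathrm T}Zy<s_r(H)+\tau-\eta\le s_{r+1}(H)-\eta .
$$

This contradicts (3).

For the remaining $\lambda$, we claim that the union of the kernels of the $X(\lambda)$ has measure zero. Let $B_j$ be the compact set where the $K$-th largest eigenvalue of $X$ is at least $1/j$. Cover it by $O(\vartheta^{-m})$ balls of radius $\vartheta$ with centers in $B_j$. If $\|y\|\le1$ and $X(\lambda)y=0$ for some $\lambda$ in the ball with center $\lambda'$, then $\|X(\lambda')y\|=O(\vartheta)$. Such $y$ form a set of volume $O(\vartheta^{m+1})$. Letting $\vartheta\downarrow0$ and taking the union over $j$ proves the claim.

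The vectors with $F_c(y/\|y\|)<v+\zeta$ form a nonempty open cone, so the required $y$ exists.

*Next we take a fixed point.* The unit vector $x(\lambda)=X(\lambda)y/\|X(\lambda)y\|$ is continuous in $\lambda$. By Brouwer's theorem there is a $\lambda\in B$ that is the nearest point of $B$ to $\lambda+a(x(\lambda))-c$. Fix it and write $x=x(\lambda)$.

The vector $a(x)-c$ lies in the normal cone of $B$ at $\lambda$, and its entries lie in $[-2,2]$. Hence

$$
a(x)-c\in\partial h(\lambda),\qquad v\le F_c(x)=x^{\mathrm T}Zx\le x^{\mathrm T}Hx<\tau\le v+\eta+\zeta.\tag{4}
$$

*Finally we show that $\lambda\in\Gamma_{3\eta}(c)$.* Let $z_1,\dots,z_r$ be the first $r$ eigenvectors of $H$, and let $k=\min\{r,K\}$. Choose a unit vector $z\in\operatorname{span}(z_k,\dots,z_r)$ such that $x\in\operatorname{span}(z_1,\dots,z_{k-1},z)$, and let $P$ project onto the latter space.

We have $z^{\mathrm T}Hz<\tau$. We also have $z^{\mathrm T}Hz\le\mu_k(H)+\zeta$, because either $k=r$, or $k=K$ and $\tau\le\mu_K(H)+\zeta$. With $P'=P-xx^{\mathrm T}$, relations (3) and (4) give

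$$
P\bullet Z\le s_k(H)+\zeta\le s_k(Z)+2\eta,\qquad
P'\bullet Z\le s_{k-1}(H)+\tau-v\le s_{k-1}(Z)+3\eta .
$$

These inequalities are unchanged if $Z$ is replaced by $A(\lambda)$ at both ends. By (1) and (4), the identity

$$
c=-a(P')-\big(-a(P)+a(x)-c\big)
$$

is therefore a representation of the form (2) with $\alpha=3\eta$.

It follows that $\chi(\lambda)=1$, and (4) gives $\|(I-P_V)x\|^2\le\zeta(\eta+\zeta)$. Any cluster point of $x$ as $\zeta\downarrow0$ has the stated properties. **Q.E.D.**

## 4 Local Norms of a Convex Function

We now need to cover $\Gamma_\alpha(c)$ by few sets, on each of which one eigenvalue computation is accurate. Put

$$
\Delta(\lambda,d)=S(\lambda+d)+S(\lambda-d)-2S(\lambda),\qquad U_\epsilon(\lambda)=\{d\mid\Delta(\lambda,d)\le\epsilon\}.
$$

The function $\Delta(\lambda,\cdot)$ is convex and even, and it vanishes at 0. It tends to infinity with $d$, because $h$ is a summand of $S$. Thus $U_\epsilon(\lambda)$ is the unit ball of a norm $\|\cdot\|_{\lambda,\epsilon}$. It is the projection of a Macbeath region of the epigraph of $S$, translated to the origin. We omit $\epsilon$ when it is fixed.

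For $\lambda\in B$ we have $4(\|d\|_\infty-2\Lambda)\le\Delta(\lambda,d)\le2Lm\|d\|_\infty$, and so

$$
\frac{\epsilon}{2Lm}[-1,1]^m\subseteq U_\epsilon(\lambda)\subseteq\Big(2\Lambda+\frac\epsilon4\Big)[-1,1]^m.\tag{5}
$$

The first lemma is the usual stability property of Macbeath regions.

**Lemma 2** *We have $\|\cdot\|_{\lambda,2\epsilon}\le\|\cdot\|_{\lambda,\epsilon}\le2\|\cdot\|_{\lambda,2\epsilon}$. If $\|z-\lambda\|_{\lambda,\epsilon}\le1/2$, then*

$$
\tfrac13\|\cdot\|_{\lambda,\epsilon}\le\|\cdot\|_{z,\epsilon}\le4\|\cdot\|_{\lambda,\epsilon}.
$$

**Proof.** The first assertion follows from $\Delta(\lambda,d/2)\le\Delta(\lambda,d)/2$.

For the second, take $p_0\in\partial S(\lambda)$ and put $f(d)=S(\lambda+d)-S(\lambda)-p_0^{\mathrm T}d$ and $u=z-\lambda$. Then $f\ge0$ everywhere, $f\le\epsilon$ on $U(\lambda)$, and $f(u)\le\epsilon/2$.

If $\|d\|_\lambda\le1/2$, then $\Delta(z,d)\le f(u+d)+f(u-d)\le2\epsilon$. Hence $d/2\in U(z)$.

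Conversely, if $d\in U(z)$, then $f(u+d)+f(u-d)\le2\epsilon$. Since $\pm\frac23d=\frac23(u\pm d)+\frac13(-2u)$ and $f(-2u)\le\epsilon$, convexity gives $\Delta(\lambda,\frac23d)\le2\epsilon$. Hence $d/3\in U(\lambda)$. **Q.E.D.**

**Lemma 3** *Let $\|z-\lambda\|_{\lambda,\epsilon}\le1/2$ and $w\in\partial_\alpha g_{k-1}(z)-\partial_\alpha(g_k+h)(z)$. Then*

$$
|\Psi_k(\lambda+d)-\Psi_k(\lambda)-w^{\mathrm T}d|\le5\epsilon+4\alpha\quad\text{for all }d\in U_\epsilon(\lambda).
$$

**Proof.** Let $G$ be $g_{k-1}$ or $g_k+h$, and take $p_0\in\partial G(\lambda)$ and $p\in\partial_\alpha G(z)$. Since $S-G$ is convex, the function $f(d)=G(\lambda+d)-G(\lambda)-p_0^{\mathrm T}d$ takes values in $[0,\epsilon]$ on $U(\lambda)$.

With $u=z-\lambda$ and $d\in U(\lambda)$, we have $u\pm d/2\in U(\lambda)$. Therefore

$$
\epsilon\ge f(u\pm d/2)\ge\pm\tfrac12(p-p_0)^{\mathrm T}d-\alpha .
$$

So $G(\lambda+d)-G(\lambda)-p^{\mathrm T}d$ lies in $[-2\epsilon-2\alpha,\ 3\epsilon+2\alpha]$. Subtract these expressions for the two choices of $G$. **Q.E.D.**

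A cover by the sets $\lambda+U(\lambda)$ has about $1/\operatorname{vol}U(\lambda)$ members per unit volume. By Lemma 3, the vectors $c$ for which one member contains a critical multiplier occupy a volume of order $\operatorname{vol}(\epsilon U(\lambda)^\circ)$. The following bound on the product is the source of all our estimates. It involves neither $n$, $\epsilon$ nor $\Lambda$.

**Proposition 2** *For every $\epsilon>0$,*

$$
\int_{\Re^m}\frac{\operatorname{vol}(\epsilon U_\epsilon(\lambda)^\circ)}{\operatorname{vol}U_\epsilon(\lambda)}\,d\lambda\le(16LK^2)^m .
$$

**Proof.** Fix $\lambda$, and let $C=\partial_\epsilon S(\lambda)$, a compact convex subset of $[-L,L]^m$. Take $p_0$ and $f$ as in the proof of Lemma 2. If $\|d\|_\lambda=1$, then $f(d)+f(-d)=\epsilon$. The formula for the support function of an $\epsilon$-subdifferential [17, Section 23] gives

$$
\max_{p\in C}(p-p_0)^{\mathrm T}d=\inf_{t>0}\frac{f(td)+\epsilon}{t}\ge f(d).
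$$

Indeed, the quotient is at least $\epsilon$ for $t\le1$, and at least $f(d)$ for $t\ge1$. Adding the inequalities for $d$ and $-d$ shows that $C-C\supseteq\epsilon U(\lambda)^\circ$.

The centroid $\bar p$ of a convex body $C\subset\Re^m$ satisfies $\bar p-C\subseteq m(C-\bar p)$. Hence $C-C\subseteq K(C-\bar p)$, and

$$
\bar p+\frac{\epsilon}{K}U(\lambda)^\circ\subseteq C .
$$

Let $N(\lambda)\subseteq C$ be the set of all $p$ such that

$$
S(\lambda+d)-S(\lambda)-p^{\mathrm T}d\ge\frac{\epsilon}{2K}\|d\|_\lambda-\epsilon\quad\text{for all }d.\tag{6}
$$

Condition (6) says that $p+\frac{\epsilon}{2K}U(\lambda)^\circ\subseteq C$. Thus $N(\lambda)$ contains $\bar p+\frac{\epsilon}{2K}U(\lambda)^\circ$, and

$$
\operatorname{vol}N(\lambda)\ge(2K)^{-m}\operatorname{vol}(\epsilon U(\lambda)^\circ).\tag{7}
$$

The set of pairs $(\lambda,p)$ with $p\in N(\lambda)$ is closed, since $\|d\|_\lambda$ is lower semicontinuous in $\lambda$.

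Now fix $p$, and let $Y_p=\{\lambda\mid p\in N(\lambda)\}$. For $\lambda,\lambda'\in Y_p$, add (6) at $\lambda$ with $d=\lambda'-\lambda$ to (6) at $\lambda'$ with $d=\lambda-\lambda'$. The left-hand sides cancel, which leaves $\|\lambda'-\lambda\|_\lambda\le4K$. Thus $Y_p\subseteq\lambda+4KU(\lambda)$ for every $\lambda\in Y_p$. Consequently

$$
\int_{Y_p}\frac{d\lambda}{\operatorname{vol}U(\lambda)}\le(4K)^m .
$$

Integrate over $p\in[-L,L]^m$, exchange the order of integration, and use (7). **Q.E.D.**

## 5 Locating the Critical Multipliers

We cover the critical multipliers by parallelepipeds and halve the tolerance repeatedly. Put $R=8Lm$. An *$\epsilon$-cell* is a pair $(\lambda,E)$ with $E\in\Re^{m\times m}$ such that

$$
R^{-1}\|y\|_\infty\le\|Ey\|_{\lambda,\epsilon}\le\|y\|_\infty\quad\text{for all }y.
$$

Its *body* is $\lambda+\frac12E[-1,1]^m$, which is contained in $\lambda+\frac12U_\epsilon(\lambda)$.

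### 5.1 One refinement step

All eigenvalue computations in the following procedure have tolerance $\epsilon/(16K)$. Values of $\Delta$ are then computed within $\epsilon/4$, and differences of values of $\Psi_k$ within $\epsilon$.

**Procedure 1**

**Input:** *A list of $2\epsilon$-cells whose bodies meet $B$ and cover $\Gamma_{6\epsilon}(c)$.*

**Output:** *A list of $\epsilon$-cells whose bodies meet $B$ and cover $\Gamma_{3\epsilon}(c)$.*

**Step 0** *For each input cell $(\lambda,E)$, form all points $\lambda'=\lambda+Ey$ with $y\in\frac1{48R}\mathbb Z^m$ and $\|y\|_\infty\le\frac12$.*

**Step 1** *For each such $\lambda'$, compute $\Delta(\lambda',Ey)$ for all $y\in\frac1{32}\mathbb Z^m$ with $\|y\|_\infty\le R$. Let $T$ consist of the vectors $\pm Ey$ whose computed value is at most $3\epsilon/4$. Choose $t_1,\dots,t_m\in T$ maximizing $|\det[t_1,\dots,t_m]|$, and set $E'=[t_1,\dots,t_m]/m$.*

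**Step 2** *Scan all pairs $(\lambda',E')$ in any order. Retain a pair unless $\lambda'\in\lambda''+\frac14E''[-1,1]^m$ for a previously retained pair $(\lambda'',E'')$.*

**Step 3** *Return each retained pair whose body meets $B$ and for which, for some $k\le K$, the computed values satisfy*

$$
|\Psi_k(\lambda'+E'e_i)-\Psi_k(\lambda')-c^{\mathrm T}E'e_i|\le18\epsilon,\qquad i=1,\dots,m.
$$

**Lemma 4** *Procedure 1 returns the stated output, using at most $C_m$ eigenvalue computations per input cell.*

**Proof.** The count follows from the sizes of the grids. For a point $\lambda'$ of Step 0, Lemma 2 gives

$$
(3R)^{-1}\|y\|_\infty\le\|Ey\|_{\lambda',\epsilon}\le8\|y\|_\infty.\tag{8}
$$

Write $U'=U_\epsilon(\lambda')$. The accuracy of the computed values gives $T\subseteq U'$. By (8), every point of $\frac14U'$ differs from a grid vector of Step 1 by an element of $\frac18U'$. That grid vector lies in $\frac38U'$, so it belongs to $T$. Hence $\frac14U'\subseteq T+\frac18U'$. Comparing support functions gives $\frac18U'\subseteq\operatorname{conv}T$.

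By Cramer's rule and the maximality of the determinant, $T\subseteq mE'[-1,1]^m$. Therefore

$$
E'[-1,1]^m\subseteq U'\subseteq8mE'[-1,1]^m,
$$

and $(\lambda',E')$ is an $\epsilon$-cell.

Let $z\in\Gamma_{3\epsilon}(c)$. It lies in the body of an input cell, so by (8) some point of Step 0 satisfies $\|z-\lambda'\|_{\lambda',\epsilon}\le1/(12R)$. If that pair is retained, its body contains $z$. Otherwise $\lambda'\in\lambda''+\frac14E''[-1,1]^m$ for a retained pair. Lemma 2 then gives $\|z-\lambda'\|_{\lambda'',\epsilon}\le1/(4R)$, so the body of $(\lambda'',E'')$ contains $z$.

Finally, a retained cell whose body contains $z$ passes Step 3, by Lemma 3 with $w=c$ and $\alpha=3\epsilon$. **Q.E.D.**

The cells depend on $c$ and on the errors of the eigenvalue computations. Their number has a majorant that does not depend on those errors or on the input list.

**Lemma 5** *For each $\epsilon>0$ there is a measurable function $\mathcal N_\epsilon$ with $\int\mathcal N_\epsilon(c)\,dc\le C_m$ such that Procedure 1 returns at most $\mathcal N_\epsilon(c)$ cells.*

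**Proof.** Put $\theta=1/(52R)$. We first show that the sets $\lambda+\theta U(\lambda)$ of the returned cells are disjoint. Suppose that those of $\lambda'$ and an earlier $\lambda''$ share a point $z$. Two applications of Lemma 2 give $\|z-\lambda'\|_{\lambda''}\le12\theta$. Then $\|\lambda'-\lambda''\|_{\lambda''}\le13\theta=1/(4R)$, contrary to Step 2.

Let $(\lambda,E)$ pass Step 3 with index $k$. Let $z\in\lambda+\theta U(\lambda)$ be a point at which $h$ and all $g_j$ are differentiable, as is the case almost everywhere. Lemma 3 with $\alpha=0$, together with the test in Step 3, gives

$$
|(c-\nabla\Psi_k(z))^{\mathrm T}Ee_i|\le24\epsilon,\qquad i=1,\dots,m.
$$

Since $U(z)\subseteq3U(\lambda)\subseteq3RE[-1,1]^m$, it follows that

$$
c\in W_k(z):=\nabla\Psi_k(z)+72mR\,\epsilon\,U(z)^\circ .
$$

Moreover, the integral of $1/\operatorname{vol}U(z)$ over $\lambda+\theta U(\lambda)$ is at least $(\theta/3)^m$. By disjointness, the number of returned cells is at most

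$$
\mathcal N_\epsilon(c):=(3/\theta)^m\sum_{k=1}^K\int_{\{z\,\mid\,c\in W_k(z)\}}\frac{dz}{\operatorname{vol}U(z)} .
$$

Integrating over $c$ and applying Proposition 2 gives

$$
\int\mathcal N_\epsilon(c)\,dc\le K\,(156R\cdot72mR\cdot16LK^2)^m .
$$

**Q.E.D.**

### 5.2 Quadratic forms on the sphere

**Procedure 2**

**Input:** *An instance of $(SP)$ and $0<\epsilon\le1$.*

**Output:** *A subspace $V\subseteq\Re^n$.*

**Step 0** *Set $\epsilon_0=4Lm\Lambda$, and start with the single cell $(0,2\Lambda I)$.*

**Step 1** *Apply Procedure 1 with $\epsilon_i=2^{-i}\epsilon_0$ for $i=1,\dots,J$, where $J$ is the first index with $\epsilon_J\le\epsilon$.*

**Step 2** *Return the sum of the $K$-dimensional subspaces computed in the last round at the centers of the final cells.*

**Theorem 1** *Let $A_0,\dots,A_m$, $B$ and $\Lambda$ be as in Section 2. For every $c\in[-1,1]^m$, the subspace $V$ returned by Procedure 2 contains a unit vector $x$ with $F_c(x)\le v(c)+\epsilon$.*

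*The number of eigenvalue computations is at most $\mathcal T(c)$, and $\dim V\le\mathcal D(c)$, for measurable functions satisfying*

$$
\int_{[-1,1]^m}\mathcal T(c)\,dc\le C_m\log\frac{2\Lambda}{\epsilon},\qquad\int_{[-1,1]^m}\mathcal D(c)\,dc\le C_m .
$$

*All eigenvalue computations have $\|\lambda\|_\infty\le2R^2\Lambda$ and tolerance at least $\epsilon/(32K)$.*

**Proof.** By (5), $(0,2\Lambda I)$ is an $\epsilon_0$-cell, and its body contains $B$. By Lemma 4, the final bodies cover $\Gamma_{3\epsilon_J}(c)$.

Let $\lambda$ be a final center, with computed projection $P$. The function $f=P\bullet A(\cdot)+g_K$ is nonnegative, $S-f$ is convex, and $f(\lambda)\le\epsilon_J/(16K)$. For $\lambda+d$ in the body of the cell,

$$
\operatorname{err}(V,\lambda+d)\le f(\lambda+d)\le\Delta(\lambda,d)+2f(\lambda)\le\frac{\epsilon_J}2+\frac{\epsilon_J}{8K}<\epsilon_J .
$$

Proposition 1 gives the first assertion. By Lemmas 4 and 5 we may take

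$$
\mathcal D=K\mathcal N_{\epsilon_J},\qquad\mathcal T=C_m\Big(1+\sum_{i=1}^{J-1}\mathcal N_{\epsilon_i}\Big).
$$

For the last assertion, let $(\lambda,E)$ be an input cell in some round, with unit ball $U(\lambda)$. Its body contains a point $z\in B$. Lemma 2 and (5) give $U(\lambda)\subseteq4U(z)\subseteq R\Lambda[-1,1]^m$. All points queried for this cell lie in $z+(R+1)U(\lambda)$, which gives the bound on $\|\lambda\|_\infty$. The tolerance bound follows from $\epsilon_J>\epsilon/2$. **Q.E.D.**

For fixed $m$, maintaining the cells takes $O(\mathcal T(c)^2)$ arithmetic operations.

The restriction of $(SP)$ to $V$ is an instance of $(SP)$ in $\dim V$ variables. With slack variables, the condition $F_c(x)\le\gamma$ on its unit sphere becomes the system of $m+2$ quadratic equations

$$
\|x\|^2=1,\qquad a_j(x)-c_j=r_j^2-\bar r_j^2,\qquad x^{\mathrm T}A_0x+\sum_j(u_jr_j^2-l_j\bar r_j^2)+r_0^2=\gamma .
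$$

By [11, Theorem 1.2], such a system can be decided, and an algebraic solution found, in $(\dim V+m)^{O(m)}$ arithmetic operations. Bisection on $\gamma$ therefore solves the restricted problem at a cost independent of $n$.

### 5.3 Quadratically constrained domains

We return to $(P)$. Let $D(b)$ be its feasible set and $\operatorname{opt}(b)$ its optimal value, with $\operatorname{opt}(b)=+\infty$ if $D(b)=\emptyset$. Put $\Omega=[\frac12,1]\times[-1,1]^{m-1}$.

**Theorem 2** *Let $q_0,\dots,q_m$ be fixed quadratic functions on $\Re^n$, $n>m$, with $q_1(x)=\|x\|^2$ and $\|\mathrm M(q_j(\cdot))\|\le1$ for all $j$. Let $b$ be random in $\Omega$ with density at most $\phi$, and let $\epsilon,\delta\in(0,1)$. Put $\kappa=3^{m+4}\phi/\delta$.*

*There is an algorithm which, given the data, $\kappa$ and $\epsilon$, has the following properties with probability at least $1-\delta$.*

1. *It makes at most $C_m(\phi/\delta)\log(2\kappa/\epsilon)$ eigenvalue computations, on matrices of order $n+2$.*
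2. *It solves one instance of $(SP)$ in at most $C_m\phi/\delta$ variables, to accuracy $\epsilon/6$.*
3. *If $D(b)\ne\emptyset$, it returns $x\in D(b)$ with $q_0(x)\le\operatorname{opt}(b)+\epsilon$. Otherwise it returns no point.*

**Proof.** Let $e$ be the all-one vector, and put

$$
s=\frac{\epsilon}{3\kappa},\qquad b'=b-se,\qquad\beta=\frac1{1+b_1'},\qquad\Lambda=48\kappa .
$$

Since $\phi\ge1/\operatorname{vol}\Omega=2^{2-m}$, we have $\kappa\ge2$. Hence $s\le1/4$ and $\beta\in[\frac12,\frac45]$.

For $y=(t,\xi,z)\in\Re\times\Re^n\times\Re$, consider $(SP)$ with

$$
A_1=e_1e_1^{\mathrm T},\qquad A_j=\mathrm M(q_j(\cdot))\oplus0\quad(j\ne1),
$$

$$
c=\beta\,(1,b_2',\dots,b_m'),\qquad B=[-\Lambda,\Lambda]\times[0,\Lambda]^{m-1}.
$$

Then $c\in[-1,1]^m$, and the matrices and the box do not depend on $b$.

Run Procedure 2 with accuracy $\epsilon/6$, and solve the restricted problem to accuracy $\epsilon/6$. This gives a unit vector $y$ with $F_c(y)\le v(c)+\epsilon/3$. Return $x=\xi/t$ if it is defined and lies in $D(b)$.

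The map $b\mapsto c$ is injective, and its Jacobian has absolute value $\beta^{m+1}$. So $c$ has density at most $2^{m+1}\phi$. By Theorem 1 and Markov's inequality, assertions 1 and 2 each fail with probability at most $\delta/4$.

For assertion 3, put $w(b)=\min\{5,\operatorname{opt}(b)\}$ for all $b$ with $b_1\le3$. This function has values in $[-4,5]$ and is nonincreasing in the direction $e$. Call $b\in\Omega$ *calm* if

$$
|w(b+re)-w(b)|\le\kappa|r|\quad\text{for all }|r|\le2 .
$$

On each line parallel to $e$, the variation of $w$ is at most 9. By the Hardy–Littlewood maximal inequality, the points of that line that are not calm have length at most $54/\kappa$, measured in the coordinate $b_1$. The lines meeting $\Omega$ are parametrized by $(b_j-b_1)_{j\ge2}$, which ranges in a cube of side 3. Hence $b$ fails to be calm with probability at most $54\cdot3^{m-1}\phi/\kappa<\delta/4$.

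Suppose that $b$ is calm and $D(b)\ne\emptyset$. Then $\operatorname{opt}(b)\le2$, so $D(b')\ne\emptyset$ and $\operatorname{opt}(b')\le\operatorname{opt}(b)+\epsilon/3$. If $x'$ is optimal for $b'$, the unit vector

$$
\sqrt\beta\,\big(1,\ x',\ \sqrt{b_1'-\|x'\|^2}\big)
$$

incurs no penalty. Thus $v(c)\le\beta\operatorname{opt}(b')\le1$.

Write $F_c(y)=y^{\mathrm T}A_0y+\Lambda\nu$, where $\nu$ is the total violation. Then $\nu\le3/\Lambda\le1/4$. It follows that $t^2\ge1/4$ and $|t^{-2}-\beta^{-1}|\le8|t^2-\beta|$.

We have $\|x\|^2\le t^{-2}-1$, and $q_j(x)=y^{\mathrm T}A_jy/t^2$ for $j\ne1$. Therefore $x\in D(b'+8\nu e)$, and

$$
q_0(x)\le\frac{F_c(y)-\Lambda\nu}{\beta}+8\nu\le\operatorname{opt}(b)+\epsilon-(\Lambda-8)\nu.\tag{9}
$$

On the other hand, calmness gives $q_0(x)\ge\operatorname{opt}(b)-\kappa(8\nu+s)$. Combining this with (9), we get

$$
32\kappa\nu\le(\Lambda-8-8\kappa)\nu\le\epsilon+\kappa s=4\kappa s .
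$$

So $8\nu\le s$, which means that $x\in D(b)$. The bound on $q_0(x)$ follows from (9). **Q.E.D.**

On the event in Theorem 2, the algorithm also tests nonnegativity within $\epsilon$. Either it returns $x\in D(b)$ with $q_0(x)<0$, or $\mathrm M(q_0(\cdot)+\epsilon)\in\mathcal{FC}_+(D(b))$.

**Corollary 1** *Under the hypotheses of Theorem 2, for fixed $m$, $\phi$ and $\delta$, its conclusions can be obtained with probability at least $1-\delta$ using*

$$
O\big(\epsilon^{-1/2}\log n\,\log^2(2/\epsilon)\big)
$$

*products of the matrices $\mathrm M(q_j(\cdot))$ with vectors.*

**Proof.** There are $O(\log(2/\epsilon))$ eigenvalue computations. By Theorem 1 they have $\|A(\lambda)\|=O(1)$ and tolerance at least $\epsilon/(192K)$. Apply Lemma 1 to each, dividing among them the failure probability $\delta/4$ that the preceding proof left unused. Forming the restricted problem and checking feasibility take $O(1)$ further products. **Q.E.D.**

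### 5.4 Local minima

The same cells control the non-convexity of the problem itself. Fix $\mathcal E\subseteq\{1,\dots,m\}$, and consider

$$
\min\{x^{\mathrm T}A_0x\mid\|x\|=1,\ \ a_j(x)=c_j\ (j\in\mathcal E),\ \ a_j(x)\le c_j\ (j\notin\mathcal E)\}.\tag{10}
$$

Let $\ell(c)$ be the number of distinct objective values at local minimizers of (10). This function is measurable, because the condition defining these values is semialgebraic.

**Theorem 3** *For $n>m$ and symmetric $n\times n$ matrices $A_0,\dots,A_m$ of norm at most 1,*

$$
\int_{[-1,1]^m}\ell(c)\,dc\le C_m .
$$

**Proof.** Apply Sard's theorem on the sphere to every subset of the constraints. For almost every $c$, the active constraints have linearly independent gradients along the sphere at every feasible point. Fix such a $c$ and a local minimizer $x$.

The first-order conditions give a multiplier $\lambda$, with the usual signs and complementarity, and a number $\mu$ with $A(\lambda)x=\mu x$. By the second-order condition, $A(\lambda)-\mu I$ is positive semidefinite on the orthogonal complement of $x,A_1x,\dots,A_mx$. It also annihilates $x$, so it has at most $m$ negative eigenvalues.

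Let $P'$ be the spectral projection of these negative eigenvalues, and let its rank be $k-1$. Then $k\le K$. The projections $P'$ and $P'+xx^{\mathrm T}$ attain $s_{k-1}(A(\lambda))$ and $s_k(A(\lambda))$ respectively.

Take $\Lambda\ge\max\{1,\|\lambda\|_\infty\}$, and let $B$ have sides $[-\Lambda,\Lambda]$ for $j\in\mathcal E$ and $[0,\Lambda]$ otherwise. Then $a(x)-c\in\partial h(\lambda)$. As in Proposition 1, $\lambda$ is $0$-critical of index $k$. Moreover,

$$
x^{\mathrm T}A_0x=\Psi_k(\lambda)-c^{\mathrm T}\lambda .
$$

At round $i$ of Procedure 2, the point $\lambda$ lies in the body of a cell, with center $\lambda'$ say. By Lemma 3, the last value is within $5\epsilon_i$ of $\Psi_k(\lambda')-c^{\mathrm T}\lambda'$.

Let $\ell_\Lambda(c)$ count the local minimum values attained with $\|\lambda\|_\infty\le\Lambda$. For every $i$, these values are covered by at most $K\mathcal N_{\epsilon_i}(c)$ intervals of length $10\epsilon_i$. Hence

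$$
\ell_\Lambda(c)\le K\liminf_{i\to\infty}\mathcal N_{\epsilon_i}(c).
$$

Fatou's lemma and Lemma 5 give $\int\ell_\Lambda\le C_m$. The constant does not depend on $\Lambda$, so monotone convergence completes the proof. **Q.E.D.**

Brickman's theorem [7] says that the joint range of two quadratic forms on a sphere is convex when $n\ge3$. Thus every line meets that range in at most one interval. For more forms, an averaged version remains true.

**Corollary 2** *Under the hypotheses of Theorem 3, let $\mathcal W=\{(x^{\mathrm T}A_0x,a(x))\mid\|x\|=1\}$. The number of connected components of $\mathcal W\cap(\Re\times\{c\})$ has integral at most $C_m$ over $c\in\Re^m$.*

**Proof.** The section is compact and semialgebraic, so it is a finite union of closed intervals. It is empty unless $c\in[-1,1]^m$. The left endpoint of each component is a local minimum value of (10) with all constraints taken as equalities. **Q.E.D.**

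The average in Theorem 3 cannot be replaced by a maximum. Take $N\ge2$ distinct angles $\theta_i\in(0,\pi)$ and a number $\omega>0$. For $x\in\Re^N$ and $y\in\Re^2$, consider

$$
\begin{array}{ll}
\text{minimize}&2y_1y_2-\sum_ix_i^2\sin\theta_i\\
\text{subject to}&\|x\|^2=\omega,\quad\|y\|^2=\omega,\quad y_1^2-y_2^2-\sum_ix_i^2\cos\theta_i=0 .
\end{array}
$$

Put $w_i=x_i^2/\omega$. On the part of the feasible set where $y_1y_2>0$, the objective is $\omega$ times

$$
\sqrt{1-\Big(\sum_iw_i\cos\theta_i\Big)^2}-\sum_iw_i\sin\theta_i .
$$

This function is concave on the simplex, zero at the vertices and positive elsewhere. It therefore grows at least linearly near each vertex. The vertices remain local minimizers when a small term linear in $w$ is added.

Now take $r$ independent copies with $\omega=1/(2r)$, add small generic terms linear in the $w_i$, and normalize the objective. This gives an instance of (10) with $m=3r$, $n=r(N+2)$ and

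$$
\ell(c)\ge N^r=(3n/m-2)^{m/3}.
$$

## 6 Conclusion

Theorems 1 and 2 show that, for typical right-hand sides, any fixed number of quadratic constraints can be handled by the same means as one: logarithmically many eigenvalue computations and a problem of bounded size. Theorem 3 gives the geometric counterpart. The reason is that a minimizer involves only the $m+1$ smallest eigenvalues of the Lagrangian. Each of these is a difference of two convex functions of the multipliers, with Lipschitz constants independent of $n$.

The results have definite limits.

- They are average-case statements, and they give no description of $\mathcal{FC}_+(D)$ by linear matrix inequalities.
- The objective must be fixed before the right-hand sides are drawn. A robust design loop that adapts the objective to a given domain is therefore not covered.
- The constants are large, and we have not tried to optimize them. For a uniform perturbation in a cube of side $\sigma$, the density bound is $\phi=\sigma^{-m}$.

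Two questions remain. Procedure 1 follows every critical multiplier of low index, including those whose values are far from optimal, so discarding cells by value might improve the dependence on $\phi$. It would also be useful to know whether perturbing only the objective, with the domain held fixed, gives a similar bound.

## References

[1] A. Agrachev and A. Lerario. Systems of quadratic inequalities. *Proceedings of the London Mathematical Society*, 105:622–660, 2012.

[2] R. Arya, S. Arya, G.D. da Fonseca, and D.M. Mount. Optimal bound on the combinatorial complexity of approximating polytopes. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 2020.

[3] S. Arya, G.D. da Fonseca, and D.M. Mount. Optimal approximate polytope membership. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 2017.

[4] A.I. Barvinok. Feasibility testing for systems of real quadratic equations. *Discrete & Computational Geometry*, 10:1–13, 1993.

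[5] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35:855–881, 2006.

[6] D. Bienstock. A note on polynomial solvability of the CDT problem. *SIAM Journal on Optimization*, 26:488–498, 2016.

[7] L. Brickman. On the field of values of a matrix. *Proceedings of the American Mathematical Society*, 12:61–66, 1961.

[8] S. Burer and K. Anstreicher. Applications of the Lorentz positive cone in nonconvex quadratic optimization. arXiv:2609.32017, 2026.

[9] Y. Carmon and J.C. Duchi. First-order methods for nonconvex quadratic minimization. *SIAM Review*, 62:395–436, 2020.

[10] K. Fan. A minimax inequality and applications. In O. Shisha, editor, *Inequalities III*, pages 103–113. Academic Press, 1972.

[11] D. Grigoriev and D.V. Pasechnik. Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. *Computational Complexity*, 14:20–52, 2005.

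[12] E. Hazan and T. Koren. A linear-time algorithm for trust region problems. *Mathematical Programming*, 158:363–381, 2016.

[13] F. Kangal, K. Meerbergen, E. Mengi, and W. Michiels. A subspace method for large-scale eigenvalue optimization. *SIAM Journal on Matrix Analysis and Applications*, 39:48–82, 2018.

[14] A.M. Macbeath. A theorem on non-homogeneous lattices. *Annals of Mathematics*, 56:269–293, 1952.

[15] C. Musco and C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. In *Advances in Neural Information Processing Systems 28*, 2015. arXiv:1504.05477.

[16] F. Rendl and H. Wolkowicz. A semidefinite framework for trust region subproblems with applications to large scale minimization. *Mathematical Programming*, 77:273–299, 1997.

[17] R.T. Rockafellar. *Convex Analysis.* Princeton University Press, 1970.

[18] S. Sakaue, Y. Nakatsukasa, A. Takeda, and S. Iwata. Solving generalized CDT problems via two-parameter eigenvalues. *SIAM Journal on Optimization*, 26:1669–1694, 2016.

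[19] D.A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51:385–463, 2004.

[20] J.F. Sturm and S. Zhang. On cones of nonnegative quadratic functions. CentER Discussion Paper 2001-26, 2001. Also in *Mathematics of Operations Research*, 28:246–267, 2003.

[21] A.L. Wang and F. Kılınç-Karzan. The generalized trust region subproblem: solution complexity and convex hull results. *Mathematical Programming*, 191:445–486, 2022.

[22] Y. Yuan. On a subproblem of trust region algorithms for constrained optimization. *Mathematical Programming*, 47:53–63, 1990.
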